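\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\begin{document}
\title{Sharp Frank--Wolfe-Type Theorems for Nonconvex Programs in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.} Dong and Tam proved that a quadratic program with convex quadratic constraints in a Hilbert space attains a finite infimum if the objective form is Legendre and a recession condition holds. We weaken both hypotheses. For objectives of finite negative index, the exact substitute for the Legendre property is that the sum of the Hessians has closed range. For one convex quadratic constraint and finitely many linear ones, we remove the recession condition and characterize, up to a slack variable, the pairs of Hessians for which every finite infimum is attained. In particular, we answer a question of Dong and Tam. These results come from a theorem on polynomial programs. It also shows that a Legendre form plus a convex polynomial attains a finite infimum on the intersection of a polyhedron with a sublevel set of a convex polynomial.
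\end{quote}

\section{Introduction}

Frank and Wolfe \cite{FW} showed in 1956 that a finite infimum of a quadratic function over a polyhedron in $\R^n$ is a minimum. Luo and Zhang \cite{LZ} proved that one convex quadratic constraint may be added, but not two. Belousov and Klatte \cite{BK} treated convex polynomial programs and conjectured that the nonlinear constraint in the Luo--Zhang theorem may be any convex polynomial. Lee, Li and Pham \cite{LLP} have recently proved this conjecture. Other finite dimensional results can be found in \cite{BT,MNS}.

In Hilbert spaces, Bonnans and Shapiro \cite[Theorem 3.128]{BS} obtained existence under linear constraints when the objective form is Legendre. Dong and Tam \cite[Theorem 3.1]{DT} allowed finitely many convex quadratic constraints satisfying the recession condition (A) recalled in Section 3. They proved the same when all the operators have finite rank \cite[Theorem 3.4]{DT}. They asked whether (A) is needed in these two theorems when one quadratic constraint is accompanied by linear ones. Convex objectives are studied in \cite{DT2}. Problems with a single, possibly nonconvex, quadratic constraint are studied through operator pencils in \cite{GMM}.

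Our aim is to improve \cite[Theorem 3.1]{DT} with respect to the recession condition, the Legendre property and the degree of the data. We prove the following.

1) Let the objective be a Legendre form plus a convex polynomial, and let the constraints be convex polynomials. If a finite infimum is not attained, then some minimizing sequence escapes in a direction violating (A) \emph{with two nonlinear constraints active} (Theorem \ref{main}). Hence (A) can be replaced by a strictly weaker condition, which is void if there is only one nonlinear constraint. This extends the theorem of \cite{LLP} to Hilbert spaces. In $\R^n$ it extends that theorem from quadratic objectives to all polynomials whose Hessian is bounded below.

2) For quadratic data and an objective of finite negative index, (A) guarantees attainment if and only if the sum of all the Hessians has closed range (Theorem \ref{thmA}). This contains both Frank--Wolfe-type theorems of \cite{DT}.

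3) For an arbitrary quadratic objective, one convex quadratic constraint and linear constraints, we give a condition on the pencil of the two Hessians that guarantees attainment. It is also necessary once a slack variable is allowed (Theorem \ref{thmR}). The objective need not be weakly lower semicontinuous.

Several ingredients are borrowed. Moving a regularized minimizer backwards along a recession direction is a classical argument \cite{BBGT,BS,DT}. Lemma \ref{convex} is a Hilbert space version of facts in \cite{BK} and \cite[Section 2]{LLP}. A reduction to the Lagrangian and the use of Hoffman's bound also occur in \cite[Section 4]{LLP}. The step to the boundary in Theorem \ref{thmR} is that of the trust region ``hard case'' \cite{MS}. The proof in \cite{LLP} splits a convex polynomial into a coercive part and a linear part, which is impossible in general in infinite dimensions. Lemmas \ref{PS} and \ref{flag} take the place of this splitting.

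Section 2 collects definitions and standard facts. Section 3 contains the results and their proofs.

\section{Preliminaries}

Throughout, $\cH$ is a real Hilbert space, and an \emph{operator} is a bounded self-adjoint linear map. Weak lower semicontinuity is meant sequentially. A \emph{polyhedron} is the solution set of finitely many continuous affine inequalities. The letter $C$ denotes constants that may change from line to line.

The \emph{index} of an operator $A$ is the supremum of the dimensions of the subspaces on which $\ip{x}{Ax}$ is negative definite. The \emph{compression} of $A$ to a closed subspace is the operator representing the restriction of this form.

\begin{definition}[\cite{He}]
The form $Q(x)=\ip{x}{Ax}$ and the operator $A$ are called \emph{Legendre} if $Q$ is weakly lower semicontinuous and the relations $x^k\rightharpoonup x$, $Q(x^k)\to Q(x)$ imply $x^k\to x$.
\end{definition}

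We use three standard facts. The first equivalence in (F1) restates \cite[Proposition 3.79]{BS}; the rest is elementary operator theory.
\begin{itemize}
\item[(F1)] $A$ is Legendre if and only if $\ip{x}{Ax}\ge\delta\|x\|^2-\|Bx\|^2$ for some $\delta>0$ and some bounded linear map $B$ of finite rank. Equivalently, $A$ has finite index, closed range and finite dimensional kernel. The Legendre operators form a norm open set.
\item[(F2)] $A$ has finite index if and only if its form is nonnegative on a closed subspace of finite codimension. Such operators and their norm limits have weakly lower semicontinuous forms.
\item[(F3)] Whether the range is closed is unaffected by finite rank perturbations, and hence by compression to a closed subspace of finite codimension.
\end{itemize}

\begin{lemma}\label{hoffman}
Let $P$ be a polyhedron and $M$ a closed affine subspace. If $x^k\in P$ and $\dist(x^k,M)\to0$, then $M\cap P\ne\emptyset$ and $\dist(x^k,M\cap P)\to0$.
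\end{lemma}
\begin{proof}
Write $P=\{G\le0\}$ with $G:\cH\to\R^n$ affine, and let $a^k$ be the projection of $x^k$ onto $M$. The positive parts $G(a^k)^+$ tend to $0$ and lie in the polyhedron $G(M)+\R^n_+$. Hence $M\cap P\neq\emptyset$. The map $G|_M$ depends only on finitely many orthonormal coordinates, so Hoffman's bound \cite{Ho} gives $\dist(a^k,M\cap P)\le C\|G(a^k)^+\|$.
\end{proof}

A \emph{polynomial} is a finite sum of functions $x\mapsto A_n(x,\dots,x)$, where $A_n$ is a bounded $n$-linear form, $n\ge0$. For a polynomial $\Phi$ we put $\partial_w\Phi(x)=\ip{\nabla\Phi(x)}{w}$ and define the linear subspace
\[
E(\Phi)=\{w\in\cH\mid \partial_w\Phi\text{ is an affine function}\}.
\]
If $D=\nabla^2\Phi(0)$ and $w\in E(\Phi)$, then $\nabla^2\Phi(x)w=Dw$ for all $x$. Therefore
\begin{equation}\label{taylor}
\begin{gathered}
\partial_w\Phi(x)=\partial_w\Phi(0)+\ip{Dw}{x},\qquad
\nabla\Phi(x+w)=\nabla\Phi(x)+Dw,\\
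\Phi(x+w)=\Phi(x)+\partial_w\Phi(x)+\tfrac12\ip{w}{Dw}.
\end{gathered}
\end{equation}

\begin{definition}
An \emph{L-polynomial} is the sum of a Legendre form and a convex polynomial. A polynomial is \emph{admissible} if it is an L-polynomial, or if it has degree at most two and its Hessian has closed range or infinite index.
\end{definition}

In $\R^n$, the L-polynomials are the polynomials whose Hessian is bounded below. By (F1), every L-polynomial can be written as
\begin{equation}\label{rep}
\Phi(x)=h(x)+\delta\|x\|^2-\|Bx\|^2+a(x),
\end{equation}
with $h\ge0$ a convex polynomial, $\delta>0$, $B$ of finite rank and $a$ affine. In particular, a subspace on which the form of $\nabla^2\Phi(0)$ vanishes has dimension at most $\operatorname{rank}B$. Translates of L-polynomials and their restrictions to closed subspaces are L-polynomials.

\section{Existence results}

We consider the problem
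\begin{equation}\label{PP}\tag{PP}
\min f(x)\quad\text{s.t.}\quad x\in F=\{x\in\cH\mid g_i(x)\le0,\ i\in I\},
\end{equation}
where $I$ is finite, $f$ is a polynomial and the $g_i$ are convex polynomials. Let $f^*=\inf_Ff$; thus $F\neq\emptyset$ if $f^*$ is finite. Let $I_0$ index the affine constraints and put $I_1=I\setminus I_0$. The problem (QP) of \cite{DT} is the case
\[
f(x)=\tfrac12\ip{x}{Tx}+\ip{c}{x},\qquad
g_i(x)=\tfrac12\ip{x}{T_ix}+\ip{c_i}{x}+\alpha_i,\quad T_i\succeq0.
\]
We begin with some lemmas.

\begin{lemma}\label{convex}
Let $h$ be a convex polynomial.
\begin{itemize}
\item[\rm(a)] $\|\nabla h(x)\|\le C(1+\|x\|+|h(x)|)$ for all $x$.
\item[\rm(b)] Suppose that $\|y^k\|\to\infty$, $y^k/\|y^k\|\rightharpoonup w$ and $\limsup h(y^k)/\|y^k\|^2\le\alpha<\infty$. Then $w\in E(h)$ and $\partial_w^2h\le2\alpha$. If $\alpha=0$, then $\partial_wh$ is constant.
\end{itemize}
\end{lemma}
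\begin{proof}
After subtracting an affine function, we may assume that $h(0)=0$ and $\nabla h(0)=0$, so $h\ge0$. Then $\theta\mapsto h(\theta y)/\theta^2$ is a polynomial of degree at most $\deg h$. By convexity, its values on $[\frac12,1]$ lie in $[0,2h(y)]$. All norms on the polynomials of bounded degree in $\theta$ are equivalent, so
\begin{equation}\label{scale}
h(\theta y)\le C\theta^2h(y)\qquad(y\in\cH,\ 0\le\theta\le2).
\end{equation}

(a) For $\|d\|=1$ we have $\partial_dh(x)\le h(x+d)\le\frac12h(2x)+\frac12h(2d)\le C(h(x)+1)$.

(b) Use \eqref{scale} with $y=y^k$ and $\theta=s/\|y^k\|$. Weak lower semicontinuity gives $h(sw)\le Cs^2$ for $s\ge0$. Hence $0\le h(x+sw)\le\frac12h(2x)+2Cs^2$ for all $x$ and $s\ge0$. It follows that
\[
h(x+sw)=h(x)+s\,b(x)+s^2e(x)\qquad(s\in\R),
\]
where $b=\partial_wh$ and $e=\frac12\partial_w^2h\ge0$ is a bounded polynomial, hence a constant. Since $h+sb$ is convex for every real $s$, the function $b$ is affine. Moreover, $b(0)=0$ and $b(w)=2e$. From $h\ge0$ we get $b^2\le4eh$. Evaluating at $y^k$ and dividing by $\|y^k\|^2$ gives $4e^2\le4e\alpha$. As $\alpha\ge0$, we obtain $e\le\alpha$. If $\alpha=0$, then $e=0$ and $b=0$.
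\end{proof}

\begin{lemma}\label{escape}
Let $\Phi$ be an L-polynomial. Suppose that $\|y^k\|\to\infty$, $y^k/\|y^k\|\rightharpoonup w$ and $\limsup\Phi(y^k)/\|y^k\|^2\le0$. Then $0\ne w\in E(\Phi)$ and $\partial_w^2\Phi\le0$. If $\partial_w^2\Phi=0$, then $y^k/\|y^k\|\to w$ strongly.
\end{lemma}
\begin{proof}
Apply Lemma \ref{convex}(b) to the function $h$ in \eqref{rep}, with $\alpha=\|Bw\|^2-\delta$. We obtain $w\in E(\Phi)$ and $\frac12\partial_w^2\Phi\le-\delta(1-\|w\|^2)\le0$. This excludes $w=0$, and it forces $\|w\|=1$ if $\partial_w^2\Phi=0$.
\end{proof}

\begin{lemma}\label{PS}
Let $\Phi$ be admissible, $P$ a polyhedron and $L$ a closed affine subspace of finite codimension. Suppose that $x^k\in P\cap L$, $\Phi(x^k)\to\gamma\in\R$ and $\|\nabla(\Phi|_L)(x^k)\|\to0$. Then, along a subsequence, there are $b^k\in P\cap L$ such that
\[
\|b^k-x^k\|\to0,\qquad\Phi(b^k)\le\gamma,\qquad\max_{[x^k,b^k]}\Phi\to\gamma.
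\]
\end{lemma}
\begin{proof}
By translation and restriction, using (F2) and (F3), we may assume that $L=\cH$.

Suppose first that $\Phi$ is quadratic with Hessian of infinite index. Choose $d$ orthogonal to the normals of the inequalities defining $P$, with $\partial_d^2\Phi=-2$. Passing to a subsequence and changing the sign of $d$ if necessary, we have $\partial_d\Phi(x^k)\le0$. Then $\Phi(x^k+sd)\le\Phi(x^k)-s^2$ for $s\ge0$, and we take $b^k=x^k+|\Phi(x^k)-\gamma|^{1/2}d$.

In the remaining cases, let $N=\{w\mid\partial_w\Phi\equiv0\}$ and let $u^k$ be the projection of $x^k$ onto $N^\perp$. It suffices to show that a subsequence of $\{u^k\}$ converges, say to $u$. Indeed, then $\Phi=\gamma$ on $M=u+N$, and Lemma \ref{hoffman} gives $b^k\in M\cap P$ with $\|b^k-x^k\|\to0$. The values of $\Phi$ on $[x^k,b^k]$ are its values on $[u^k,u]$.

If $\nabla\Phi(x)=Ax+p$ and $A$ has closed range, then $Ax^k+p\to0$ yields $p\in\ran A$. Thus $N=\ker A$, and $\{u^k\}$ converges because $A$ is invertible on $N^\perp$.

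Finally, let $\Phi$ be an L-polynomial. Restricting it to $N^\perp$, we may assume that $N=\{0\}$ and $u^k=x^k$. Write $\Phi$ as in \eqref{rep} and put
\[
D=\nabla^2\Phi(0),\qquad V=\{w\in E(\Phi)\mid Dw\perp E(\Phi)\}.
\]
The form of $D$ vanishes on $V$, so $\dim V<\infty$. If $w\in V$ and $Dw=0$, then $\partial_w\Phi$ is a constant equal to $\lim\partial_w\Phi(x^k)=0$, so $w=0$. Hence $\|w\|\le C\|Dw\|$ on $V$.

Write $x^k=y^k+z^k$ with $z^k\in V$ and $y^k\perp V$. By \eqref{taylor}, $Dz^k=\nabla\Phi(x^k)-\nabla\Phi(y^k)$ and $\Phi(y^k)=\Phi(x^k)-\partial_{z^k}\Phi(x^k)$. With Lemma \ref{convex}(a), this gives
\begin{equation}\label{absorb}
\|z^k\|\le C\bigl(1+\|y^k\|+h(y^k)\bigr),\qquad \Phi(y^k)\le C+o(1)\|z^k\|.
\end{equation}
Since $h(y^k)\le\Phi(y^k)+C(1+\|y^k\|^2)$, it follows that $\|z^k\|\le C(1+\|y^k\|^2)$.

Suppose that $\|y^k\|\to\infty$ and $y^k/\|y^k\|\rightharpoonup w$ along a subsequence. Then $\limsup\Phi(y^k)/\|y^k\|^2\le0$ by \eqref{absorb}, and Lemma \ref{escape} gives $0\ne w\in E(\Phi)$. For every $e\in E(\Phi)$,
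\[
\partial_e\Phi(0)+\ip{De}{y^k}=\partial_e\Phi(x^k)\to0,
\]
so $\ip{De}{w}=0$. Thus $w\in V\cap V^\perp$, a contradiction. Hence $\{y^k\}$ is bounded, and so is $\{x^k\}$. Let $x^k\rightharpoonup u$ along a subsequence. Monotonicity of $\nabla h$ gives
\[
2\delta\|x^k-u\|^2\le\ip{\nabla\Phi(x^k)-\nabla\Phi(u)}{x^k-u}+2\|B(x^k-u)\|^2\to0.\qedhere
\]
\end{proof}

We return to \eqref{PP}. In place of the Legendre property we use the following assumption.

\medskip
\noindent{\bf Condition (H).} The function $f$ is weakly lower semicontinuous, $f+\rho\|\cdot\|^2$ is convex for some $\rho\ge0$, and $\Psi=f+\sum_{i\in I}g_i$ is an L-polynomial.
\medskip

Under (H) we have $f(y)\ge-C(1+\|y\|^2)$ on $\cH$. From now on $D=\nabla^2f(0)$, and
\begin{align*}
K&=\{v\mid\partial_vg_i\text{ is a nonpositive constant for each }i\in I\},\\
Z&=\{v\in K\cap E(f)\mid\ip{v}{Dv}=0\}.
\end{align*}
The set $K$ is a convex cone and $F+K\subset F$. If $f^*$ is finite, \eqref{taylor} therefore gives
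\begin{equation}\label{signs}
\ip{v}{Dv}\ge0\quad(v\in K\cap E(f)),\qquad
\partial_vf(x)\ge0\quad(v\in Z,\ x\in F).
\end{equation}

\noindent{\bf Condition (A).} $\partial_vg_i=0$ for all $v\in Z$ and $i\in I_1$.
\medskip

For (QP), $K=\{v\mid T_iv=0,\ \ip{c_i}{v}\le0,\ i\in I\}$ is the recession cone of $F$, and $\partial_vg_i=\ip{c_i}{v}$ for $v\in K$. So in that case (A) is the condition of \cite{DT}.

\begin{lemma}\label{flag}
Suppose that {\rm(H)} holds and $f^*$ is finite. Let $x^k\in F$, $\|x^k\|\to\infty$, and let $\{f(x^k)\}$ be bounded. Then, along a subsequence,
\[
\frac{x^k}{\|x^k\|}\to v\in Z,\qquad x^k=y^k+z^k,\quad z^k\in Z,\quad\|y^k\|^2=O(\|x^k\|).
\]
\end{lemma}
\begin{proof}
A \emph{representation of length} $r\ge0$ is a subsequence together with a decomposition $x^k=y^k+z^k$, $z^k=\sum_{j=1}^rt_{kj}u_j$, such that $u_1,\dots,u_r\in Z$ are linearly independent and, for all $j,l$,
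\[
\ip{u_j}{Du_l}=0,\qquad y^k\perp u_j,\qquad t_{kj}>0,\qquad\frac{t_{kj}}{1+\|y^k\|}\to\infty.
\]
The convex cone generated by the $u_j$ is then closed and contained in $Z$. Taking $y^k=x^k$ gives a representation of length $0$. The form of $\nabla^2\Psi(0)$ vanishes on the span of the $u_j$, so the lengths are bounded. Choose a representation of maximal length.

If $\|y^k\|^2=O(\|x^k\|)$, we finish by taking a convergent subsequence of $z^k/\|x^k\|$. Otherwise we may assume that $\|x^k\|=o(\|y^k\|^2)$ and $y^k/\|y^k\|\rightharpoonup w$. We shall construct a longer representation. By \eqref{taylor}, \eqref{signs} and $\|z^k\|\le\|x^k\|$,
\begin{equation}\label{down}
\begin{aligned}
f(y^k)&=f(x^k)-\sum_jt_{kj}\partial_{u_j}f(x^k)\le f(x^k),\\
g_i(y^k)&=g_i(x^k)-\ip{\nabla g_i(0)}{z^k}\le C\|x^k\|.
\end{aligned}
\end{equation}
By Lemma \ref{convex}(b), each $\partial_wg_i$ is constant. Lemma \ref{escape}, applied to $\Psi$, now gives $w\in E(f)$ and $\ip{w}{Dw}=\partial_w^2\Psi\le0$.

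The terms of the sum in \eqref{down} are nonnegative, and the sum is at most $C\|y^k\|^2$. Hence
\[
\partial_{u_j}f(0)+\ip{Du_j}{y^k}=\partial_{u_j}f(x^k)=o(\|y^k\|),
\]
so $\ip{Du_j}{w}=0$ for all $j$.

If $i$ is such that $\partial_{u_j}g_i=0$ for all $j$, then $g_i(0)+\ip{\nabla g_i(0)}{y^k}\le g_i(y^k)=g_i(x^k)\le0$, and so $\partial_wg_i\le0$. For every other $i$ we have $\sum_j\partial_{u_j}g_i<0$. Consequently $u_{r+1}=w+\kappa\sum_{j\le r}u_j$ belongs to $K\cap E(f)$ for large $\kappa$. By \eqref{signs}, $\ip{w}{Dw}=\ip{u_{r+1}}{Du_{r+1}}\ge0$. Thus $\ip{w}{Dw}=0$ and $u_{r+1}\in Z$. Lemma \ref{escape} shows that $y^k/\|y^k\|\to w$ strongly, so $w$ is a unit vector orthogonal to $u_1,\dots,u_r$.

Put $s_k=\ip{y^k}{w}$. Then $s_k/\|y^k\|\to1$ and $\|y^k-s_kw\|=o(\|y^k\|)$. For large $k$,
\[
x^k=(y^k-s_kw)+\sum_{j\le r}(t_{kj}-\kappa s_k)u_j+s_ku_{r+1}
\]
is a representation of length $r+1$, a contradiction.
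\end{proof}

We can now describe how attainment may fail.

\begin{theorem}[Frank--Wolfe-type theorem 1]\label{main}
Suppose that {\rm(H)} holds, $f^*$ is finite and \eqref{PP} has no solution.
\begin{itemize}
\item[\rm(a)] There exist $x^k\in F$, $v\in Z$ and $i\in I_1$ such that
\[
f(x^k)\to f^*,\quad\|x^k\|\to\infty,\quad\frac{x^k}{\|x^k\|}\to v,\quad\partial_vg_i<0,\quad g_i(x^k)=0\ \ \forall k.
\]
\item[\rm(b)] If $f+\lambda g_l$ is admissible for all $\lambda\ge0$ and $l\in I_1$, then one can require in addition that $g_j(x^k)=0$ for all $k$ and some fixed $j\in I_1\setminus\{i\}$.
\end{itemize}
\end{theorem}

Both (H) and the hypothesis of (b) are automatic if $f$ is an L-polynomial.

\begin{proof}
\emph{Step 1: proof of (a).} Let $\varepsilon_k\downarrow0$. The function $f_k=f+\frac{\varepsilon_k}2\|\cdot\|^2$ is weakly lower semicontinuous and coercive on the closed convex set $F$, so it has a minimizer $x^k$ there. For every $x\in F$ we have $f^*\le f(x^k)\le f_k(x^k)\le f_k(x)$. Therefore
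\begin{equation}\label{tikh}
f(x^k)\to f^*,\qquad\varepsilon_k\|x^k\|^2\to0.
\end{equation}
A weak limit of a subsequence would solve \eqref{PP}, so $\|x^k\|\to\infty$. Pass to a subsequence as in Lemma \ref{flag}, along which $\ip{x^k}{v}>0$ and the active set $J=\{l\mid g_l(x^k)=0\}$ is constant. Put $\beta_l=-\partial_vg_l\ge0$. Then
\begin{equation}\label{lin}
g_l(x^k)=-\beta_l\|x^k\|+o(\|x^k\|)\qquad(l\in I_0),
\end{equation}
so $\beta_l=0$ for $l\in J\cap I_0$.

If $\beta_l=0$ for all $l\in J$, then for small $s>0$ the point $x^k-sv$ is feasible and has smaller norm than $x^k$. By \eqref{taylor} and \eqref{signs}, it also satisfies $f(x^k-sv)\le f(x^k)$. This contradicts the choice of $x^k$. Hence $\beta_i>0$ for some $i\in J\cap I_1$, which proves (a).

For (b) it remains to treat the case $J\cap I_1=\{i\}$. Put
\[
g=g_i/\beta_i,\qquad\ell=\partial_vf,\qquad\pi(x)=x+g(x)v,
\]
\[
P=\{x\mid g_l(x)\le0,\ l\in I_0\},\qquad L=\{x\mid g_l(x)=0,\ l\in J\cap I_0\}.
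\]
Since $\partial_vg=-1$ and $v\in L-L$, the map $\pi$ sends $L$ into $L\cap\{g=0\}$. It fixes $x^k$, so it sends a neighbourhood of $x^k$ in $L$ into $F$. Thus $x^k$ is a local minimizer of $f_k\circ\pi$ on $L$. The chain rule gives
\begin{equation}\label{kkt}
\partial_df_k(x^k)+\lambda_k\partial_dg(x^k)=0\qquad(d\in L-L),
\end{equation}
where $\lambda_k=\ell(x^k)+\varepsilon_k\ip{x^k}{v}\ge0$.

\emph{Step 2: $\ell$ is constant on $L$.} Fix $x\in L$ with $g(x)=0$. Convexity gives $\partial_{x-x^k}g(x^k)\le0$. By \eqref{kkt} and \eqref{tikh},
\[
\liminf_{k\to\infty}\ip{\nabla f(x^k)}{x-x^k}\ge0.
\]
On the other hand, let $y^k,z^k$ be as in Lemma \ref{flag}. By \eqref{taylor}, \eqref{signs} and the convexity of $f+\rho\|\cdot\|^2$,
\begin{align*}
\ip{\nabla f(x^k)}{x-x^k}
&=\ip{\nabla f(y^k)}{x-y^k}+\partial_{z^k}f(x)-2\partial_{z^k}f(x^k)\\
&\le f(x)-f(y^k)+\rho\|x-y^k\|^2+\partial_{z^k}f(x)\\
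&\le f(x)+2\rho\|x\|^2+C(1+\|y^k\|^2)+\partial_{z^k}f(x).
\end{align*}
Divide by $\|x^k\|$ and use $\|y^k\|^2=O(\|x^k\|)$ and $z^k/\|x^k\|\to v$. We obtain $\ell(x)\ge-C$, with $C$ independent of $x$. Since $\partial_v\ell=0$, we have $\ell\circ\pi=\ell$. So the affine function $\ell$ is bounded below on all of $L$. It is therefore a constant $\lambda$ on $L$, and $\lambda=\ell(x^k)\ge0$.

\emph{Step 3: a second active constraint.} The function $\Phi=f+\lambda g$ is admissible, and $\Phi=f\circ\pi$ on $L$ by \eqref{taylor}. We have $\Phi(x^k)\to f^*$, and \eqref{kkt} becomes
\[
\partial_d\Phi(x^k)=-\varepsilon_k\ip{x^k}{d}-\varepsilon_k\ip{x^k}{v}\,\partial_dg(x^k)\qquad(d\in L-L).
\]
Lemma \ref{convex}(a) gives $\|\nabla g(x^k)\|=O(\|x^k\|)$, so $\|\nabla(\Phi|_L)(x^k)\|\to0$ by \eqref{tikh}. Take $b^k\in P\cap L$ from Lemma \ref{PS}, with $\gamma=f^*$.

Let $m_k=\max_{[x^k,b^k]}|g|$. The mean value theorem and Lemma \ref{convex}(a) give $m_k\le C\|b^k-x^k\|(1+\|x^k\|+m_k)$, so $m_k=o(\|x^k\|)$. Hence
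\begin{equation}\label{near}
\|\pi(\xi)-x^k\|=o(\|x^k\|)\quad\text{uniformly for }\xi\in[x^k,b^k].
\end{equation}
Let $l\in I_0$. If $\beta_l=0$, then $g_l(\pi(\xi))=g_l(\xi)\le0$. If $\beta_l>0$, then $g_l(\pi(\xi))<0$ for large $k$, by \eqref{lin} and \eqref{near}. So for large $k$ the curve $\pi([x^k,b^k])$ lies in $P\cap\{g_i=0\}$.

At its starting point $x^k$, all the constraints indexed by $I_1\setminus\{i\}$ hold strictly. Its end point is infeasible, because $f(\pi(b^k))\le f^*$ and \eqref{PP} has no solution. Hence $I_1\setminus\{i\}\neq\emptyset$, and the curve contains a point $\hat x^k$ with $\max_{j\in I_1\setminus\{i\}}g_j(\hat x^k)=0$. This point is feasible, and
\[
f^*\le f(\hat x^k)\le\max_{[x^k,b^k]}\Phi\to f^*.
\]
By \eqref{near}, a subsequence of $\{\hat x^k\}$ has all the required properties.
\end{proof}

The first consequence is immediate.

\begin{corollary}\label{one}
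Let $f$ be an L-polynomial and let $f^*$ be finite. If at most one constraint is nonlinear, then \eqref{PP} has a solution. The same holds whenever the sets $\{x\in F\mid g_i(x)=g_j(x)=0\}$ are bounded for all distinct $i,j\in I_1$.
\end{corollary}

For several nonlinear constraints we also have an algebraic test. It is void if (A) holds or $|I_1|\le1$.

\medskip
\noindent{\bf Condition (B).} For all $v\in Z$ and all distinct $i,j\in I_1$ with $\partial_vg_i<0$, there are $\tau\ge0$ and $\sigma_i,\sigma_j\in\R$ such that $\tau f+\sigma_ig_i+\sigma_jg_j$ is convex and $\sigma_i\partial_vg_i+\sigma_j\partial_vg_j>0$.

\begin{corollary}\label{corB}
If $f$ is an L-polynomial, $f^*$ is finite and {\rm(B)} holds, then \eqref{PP} has a solution.
\end{corollary}
\begin{proof}
Otherwise take $x^k,v,i,j$ from Theorem \ref{main}(b), and fix $x\in F$. The convex function $\varphi=\tau f+\sigma_ig_i+\sigma_jg_j$ satisfies $\partial_v\varphi(x)>0$ by \eqref{signs}. Thus $\tau f(x^k)=\varphi(x^k)\ge\varphi(x)+\ip{\nabla\varphi(x)}{x^k-x}\to\infty$, which is impossible.
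\end{proof}

\begin{example}
For $(t,y)\in\R\times\ell^2$ let
\[
f=t-y_1^2+2\sum_{n\ge2}y_n^2,\qquad g_1=y_1^2-t,\qquad g_2=y_2^2-t-1.
\]
These constraints are those of the counterexample in \cite[p.~45]{BK}. Here $f\ge0$ on $F$, the set $Z$ is the ray generated by $v=(1,0)$, and $\partial_vg_1=\partial_vg_2=-1$. Condition (A) fails, while (B) holds with $(\tau,\sigma_1,\sigma_2)=(1,1,-2)$.
\end{example}

\begin{example}[cf.\ \cite{MNS}]
Minimize $f=x_1x_4-2x_2x_3$ subject to $(x_1-1)^2+x_2^2\le1$ and $x_3^2\le x_4$. At feasible points with $x_1=0$ we have $f=0$. If $x_1>0$, then $f\ge-x_2^2/x_1\ge x_1-2$, and equality is possible for each $x_1\in(0,2]$. So the infimum $-2$ is not attained, although only one of the two constraints violates (A). Setting $x_4=x_3^2$ shows that Corollary \ref{one} fails for cubic objectives.
\end{example}

We turn to the exact operator conditions for (QP). An \emph{instance} of $(T;T_1,\dots,T_m)$ is a problem (QP) with these operators, arbitrary $c,c_i,\alpha_i$, and finitely many additional linear inequalities. We allow $m=0$.

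Given an instance, let $\cH_0$ be the set of vectors in the common kernel of $T,T_1,\dots,T_m$ that are orthogonal to all its linear terms. All the functions involved are invariant under translation by $\cH_0$. Restriction to $\cH_0^\perp$ preserves the optimal value, solvability, (A), and the range and index of every linear combination of the operators. In proving existence, we may thus assume that \emph{the common kernel is finite dimensional}.

\begin{lemma}\label{upgrade}
Suppose that $A$ has finite index, $A'\succeq0$, $A+A'$ has closed range and $\dim(\ker A\cap\ker A')<\infty$. Then $A+A'$ is Legendre.
\end{lemma}
\begin{proof}
Let the form of $A$ be nonnegative on a closed subspace $M$ of finite codimension. If $x\in M\cap\ker(A+A')$, then $\ip{x}{A'x}\le0$, so $A'x=0=Ax$. Hence $\dim\ker(A+A')<\infty$. Since $A+A'$ has finite index, (F1) applies.
\end{proof}

\begin{theorem}[Frank--Wolfe-type theorem 2]\label{thmA}
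Let $T$ have finite index and let $T_1,\dots,T_m\succeq0$. The following are equivalent:
\begin{itemize}
\item[\rm(i)] $S=T+T_1+\dots+T_m$ has closed range;
\item[\rm(ii)] every instance of $(T;T_1,\dots,T_m)$ that satisfies {\rm(A)} and has finite optimal value has a solution.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (i). After the reduction above, $S$ is Legendre by Lemma \ref{upgrade}. Together with (F2), this gives (H), and (ii) follows from Theorem \ref{main}(a).

Now suppose that $\ran S$ is not closed. Finitely many linear equations confine $x$ to a subspace on which the form of $T$ is nonnegative. Passing to compressions and using (F3), we may assume that $T\succeq0$. The range of $S^{1/2}$ is not closed either, so there are $u^k$ with $S^{1/2}u^k\to\eta\notin\ran S^{1/2}$. Since $0\preceq T,T_i\preceq S$, the sequences $T^{1/2}u^k$ and $T_i^{1/2}u^k$ converge. Let $a_i=\lim\frac12\ip{u^k}{T_iu^k}$. We may assume that $a_i>0$ whenever $T_i\ne0$: it suffices to add to all $u^k$ a large multiple of a vector outside the kernels of the nonzero $T_i$, and to change $\eta$ accordingly.

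Take $c=-S^{1/2}\eta$, $c_i=0$ and $\alpha_i=-a_i$ for $i=1,\dots,m$. Then (A) holds and, for a constant $\gamma$,
\[
f(x)+\sum_{i=1}^mg_i(x)=\tfrac12\|S^{1/2}x-\eta\|^2+\gamma.
\]
Thus $f>\gamma$ on $F$. On the other hand, $g_i(u^k)\to0$ and $f(u^k)\to\gamma$. By the choice of the $a_i$, there are $\theta_k\to1$ with $\theta_ku^k\in F$. Since $\ip{u^k}{Tu^k}$ and $\ip{c}{u^k}$ are bounded, $f(\theta_ku^k)\to\gamma$. So (ii) fails.
\end{proof}

The operator $T$ has finite index and (i) holds both when $T$ is Legendre and when all the operators have finite rank. Theorem \ref{thmA} therefore contains \cite[Theorems 3.1 and 3.4]{DT}.

For $m=1$ we can dispense with (A) and with the assumption on the index. Put $S_\lambda=T+\lambda T_1$ for $0\le\lambda<\infty$, and let $S_\infty$ be the compression of $T$ to $\ker T_1$.

\medskip
\noindent{\bf Condition (R).} For each $\lambda\in[0,\infty]$, the operator $S_\lambda$ has closed range or infinite index.

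\begin{theorem}[Frank--Wolfe-type theorem 3]\label{thmR}
Let $T$ be any operator and let $T_1\succeq0$. If {\rm(R)} holds, then every instance of $(T;T_1)$ with finite optimal value has a solution. Moreover, {\rm(R)} holds if and only if every instance of $(T\oplus0;T_1\oplus0)$ on $\cH\times\R$ with finite optimal value has a solution.
\end{theorem}
\begin{proof}
Assume (R), and consider an instance with finite value $f^*$. Write $g=g_1$. We distinguish two cases.

\emph{Case 1: $g=0$ on $F$.} Fix $x^0\in F$. For $x\in F$, the function $g$ vanishes on $[x^0,x]$, so $T_1(x-x^0)=0$. Thus $F$ is a polyhedron in $x^0+\ker T_1$, where $g$ is affine and $f$ has Hessian $S_\infty$. A nonempty polyhedron contains a closed affine subspace of finite codimension. Since $f^*$ is finite, $S_\infty$ has finite index, and hence closed range. Theorem \ref{thmA} with $m=0$ gives a solution.

\emph{Case 2: $g<0$ somewhere on $F$.} Only finite $\lambda$ will be used, so we may assume that $\dim(\ker T\cap\ker T_1)<\infty$. For $x\in F$ with $g(x)<0$, let $M_x$ be the orthogonal complement of $\nabla f(x)$, $\nabla g(x)$ and the normals of the linear constraints. Suppose that $0\le\lambda<\infty$ and
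\begin{equation}\label{dcond}
d\in M_x,\qquad T_1d\ne0,\qquad\ip{d}{S_\lambda d}\le0.
\end{equation}
We can scale $d$ so that $g(x+d)=g(x)+\frac12\ip{d}{T_1d}=0$. Then $x+d\in F$ and
\begin{equation}\label{hard}
f(x+d)=f(x)+\lambda g(x)+\tfrac12\ip{d}{S_\lambda d}\le f(x)+\lambda g(x).
\end{equation}
If $S_\lambda$ has infinite index, then \eqref{dcond} has a solution. Indeed, some $d\in M_x$ satisfies $\ip{d}{S_\lambda d}<0$, and $T_1d=0$ would make $f$ unbounded below on the feasible line $x+\R d$. Hence
\[
f^*\le f+\lambda g\ \text{ on }F\quad\text{whenever $S_\lambda$ has infinite index}.
\]
It follows that $\mu=\inf\{\lambda\in[0,\infty)\mid S_\lambda\text{ has finite index}\}$ is finite. Letting $\lambda\uparrow\mu$ if $\mu>0$, we also see that $\tilde f=f+\mu g$ satisfies $f^*\le\tilde f\le f$ on $F$. So $\inf_F\tilde f=f^*$.

For $\lambda>\mu$, the operator $S_\lambda$ has finite index and hence closed range. Lemma \ref{upgrade}, with $A=S_\nu$, $A'=(\lambda-\nu)T_1$ and $\mu<\nu<\lambda$, shows that it is Legendre. By (F2), $\tilde f$ is weakly lower semicontinuous. Thus the problem of minimizing $\tilde f$ on $F$ satisfies (H). By (R), it also satisfies the hypothesis of Theorem \ref{main}(b). As it has at most one nonlinear constraint, there is $x\in F$ with $\tilde f(x)=f^*$.

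If $\mu g(x)=0$, then $x$ solves the original problem. Otherwise $\mu>0$ and $g(x)<0$. The Legendre operators form an open set, so $S_\mu$ is not Legendre, by the definition of $\mu$. By (R) and (F1), $S_\mu$ has infinite index or infinite dimensional kernel. In either case \eqref{dcond} has a solution for $\lambda=\mu$; in the second case we use $\dim(\ker S_\mu\cap\ker T_1)<\infty$. Then \eqref{hard} gives a feasible point with $f(x+d)\le f^*$.

This proves the first assertion. Since (R) is the same for $(T;T_1)$ and for $(T\oplus0;T_1\oplus0)$, it remains to construct a counterexample when (R) fails. Let $S_\lambda$ have finite index and nonclosed range. By Theorem \ref{thmA} with $m=0$, some function $\frac12\ip{x}{S_\lambda x}+\ip{c}{x}$ has a finite, unattained infimum on a polyhedron $P$. If $\lambda<\infty$, the instance
\[
\min\ \tfrac12\ip{x}{Tx}+\ip{c}{x}+\lambda t\quad\text{s.t.}\quad\tfrac12\ip{x}{T_1x}\le t,\quad x\in P
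\]
has the same value and no solution. If $\lambda=\infty$, then $P\subset\ker T_1$. We then minimize $\frac12\ip{x}{Tx}+\ip{c}{x}$ subject to $\frac12\ip{x}{T_1x}\le0$ and the inequalities defining $P$.
\end{proof}

Condition (R) holds if $T$ is Legendre, and also if $T$ and $T_1$ have finite rank. So the question in \cite[Section 4]{DT} has a positive answer in both cases.

\begin{example}
Let $T_1$ be an orthogonal projection of infinite rank, and let $T$ be any finite rank perturbation of $-T_1$. Then (R) holds by (F3), although the objective is not weakly lower semicontinuous.
\end{example}

\begin{example}
On $L_2[0,1]\times\R$, minimize $\frac12\int_0^1sx(s)^2\,ds-\int_0^1\sqrt s\,x(s)\,ds$ subject to $\frac12\|x\|^2\le t$. The infimum $-\frac12$ is not attained, since $s^{-1/2}\notin L_2[0,1]$. Here $T\succeq0$ and $T+T_1$ is Legendre, but (R) fails at $\lambda=0$. Thus (A) cannot be omitted from Theorem \ref{thmA} even for $m=1$, and admissibility cannot be omitted from Theorem \ref{main}(b).
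\end{example}

\section{Conclusions}

When the objective is a Legendre form plus a convex polynomial, a finite infimum under convex polynomial constraints can fail to be attained only if two nonlinear constraints are active along an unbounded minimizing sequence. For quadratic data, we have replaced the Legendre property by necessary and sufficient closed range conditions in two situations: any number of constraints under (A) with an objective of finite index, and one nonlinear constraint with an arbitrary objective and a slack variable.

We have not settled the case of several quadratic constraints and an objective of infinite index. Is there a criterion for it, under (A), in terms of the operators $T+\sum_i\lambda_iT_i$ and their compressions?

\end{document}
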